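# NONLINEAR ERRORS-IN-VARIABLES REGRESSION WITH UNKNOWN NOISE VARIANCE: NEARLY PARAMETRIC RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric regression when the covariate has an unknown compactly supported distribution and is observed with a Gaussian error of unknown variance, with no replicate or instrument. The noisy covariates alone determine this variance only at a logarithmic rate [10]. Even when it is known, the available rates for the regression parameter are slower than any power of $n$ in models as simple as the power law. We prove that one minimum distance estimator recovers both the parameter and the noise covariance at the rate $n^{-1/2+o(1)}$ for a large class of nonlinear models. With jointly Gaussian errors, this class contains the power, Box–Cox, Hill, Cobb–Douglas, Gompertz, Richards, Weibull and CES models, for almost all values of their exponents. In the first four, the law of the regression error may also be unknown. For the power law with a Diophantine exponent, we show that the minimax rate is $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$, whether or not the noise covariance is known.

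**Mathematics Subject Classification.** 62J02, 62G05, 62C20.

**Keywords and phrases:** Errors-in-variables, deconvolution, unknown noise variance, minimax risk, theta series, Diophantine approximation.

## 1. INTRODUCTION

Suppose that we observe $n$ independent copies of $W=(Y,Z)$, where
$$Y=X+\varepsilon,\qquad Z=f_\beta(X)+\eta .\tag{1}$$
The covariate $X$ has an unknown distribution $G$, the errors are centered and independent of $X$, and $\varepsilon$ is Gaussian. The aim is to estimate the finite-dimensional parameter $\beta$.

When the variance $\sigma^2$ of $\varepsilon$ is known, Taupin [15] obtained the rate $n^{-1/2}$ for polynomial and exponential regression functions. Butucea and Taupin [4] extended this to functions whose singularities can be cancelled by a weight, such as rational functions. When this cannot be done, their risk bounds have the form
$$\exp\{-c(\log n)^{b}\},\qquad b<1,$$
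or are logarithmic. This is the case for $f_\alpha(x)=x^\alpha$, because of its branch point. They ask whether the rate $n^{-1/2}$ can always be reached. The estimating equations of Tsiatis and Ma [16] require a nonzero function orthogonal to all the scores of $G$, and such a function need not exist.

When $\sigma^2$ is unknown, Matias [10] showed that it cannot be estimated from $Y_1,\dots,Y_n$ faster than $1/\log n$, however smooth $G$ is. She gave the same bound for the functionals on which Taupin's estimator is built, and pointed to a deterioration of the rate for $\beta$ as a consequence. Sharp logarithmic rates for $\sigma^2$ were later found in [3] and, for bounded signals, in [8]. Even an isolated atom in $G$ does not give a polynomial rate [11].

These bounds do not involve the response $Z$, which is known to help. In the linear model, the slope is identifiable and estimable at the rate $n^{-1/2}$ when $X$ is not Gaussian [1, 12]. Nonlinear models are identifiable under very weak conditions [7, 13], and logarithmic rates for deconvolution with unknown noise are given in [7]. The noise variance can be estimated together with an implicit quadratic relation [9]. General models can be handled when the noise vanishes as $n$ grows [6].

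So what does an unknown noise variance cost in model (1)? We show that, for the usual nonlinear models, $\beta$ and $\sigma^2$ can both be estimated at the rate $n^{-1/2+o(1)}$. To our knowledge, no polynomial rate was available for the power law or for the other models listed in the abstract, even with known variance. For the power law we also determine the order of the $o(1)$, which is the same with known and unknown variance. In particular, the answer to the question of [4] is negative, but only by a subpolynomial factor for almost every exponent.

The method is as follows. If an entire function $\Psi$ of moderate growth vanishes on the graph of $f_\beta$, the Gaussian correction of [14] turns it into an estimating equation free of $G$. Its square $\Psi^2$ then detects a wrong noise variance. For irrational $\alpha$, no nonzero entire function vanishes on the graph of $x^\alpha$, because the complex branches $x^\alpha e^{2\pi ij\alpha}$ are dense in a circle. We construct approximate equations instead, by summing a theta series over the branches. This works unless two branches are extremely close, which is a Diophantine condition on $\alpha$. Such conditions are known to govern the size of polynomials on the curve $(e^t,e^{\alpha t})$ [5].

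We now specify the model. Fix a closed cube $I\subset\mathbb R^d$ and constants $\kappa,V>0$. The design $G$ ranges over the set $\mathcal G$ of probability measures on $I$ that dominate $\kappa$ times Lebesgue measure on some subcube of side $\kappa$. No smoothness is required. We consider two settings for the errors.

- **(N1)** The vector $(\varepsilon,\eta)$ is $\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown $(d+1)\times(d+1)$ covariance matrix with operator norm $|\Sigma|\le V$.
- **(N2)** The vector $\varepsilon$ is $\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown $d\times d$ covariance matrix with $|\Sigma|\le V$. The error $\eta$ is independent of $\varepsilon$ and has an unknown centered law with $\mathbb E e^{|\eta|/V}\le2$.

We write $\theta$ for the list of all unknowns, $P_\theta$ for the law of $W$, and $\mathbb E_\theta$ for the corresponding expectation.

Section 2 presents the estimator and its rate. Section 3 gives lower bounds and the minimax rate for the power law. Section 4 checks the assumptions on the usual models, and Section 5 contains the proofs.

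## 2. ESTIMATION OF THE PARAMETER AND OF THE NOISE VARIANCE

**Assumption 1.** *The parameter $\beta$ ranges over a compact subset $B$ of a Euclidean space. The functions $f_\beta$ are real on $I$, and are holomorphic and uniformly bounded on a bounded convex open neighborhood $U\subset\mathbb C^d$ of $I$. For some $c,C>0$ and all $\beta,\beta'\in B$,*
$$c|\beta-\beta'|\le\sup_I|f_\beta-f_{\beta'}|\le\sup_U|f_\beta-f_{\beta'}|\le C|\beta-\beta'| .$$

This holds when $f_\beta(x)$ is jointly analytic and the parametrization is one-to-one with linearly independent partial derivatives.

For a multi-index $k\in\mathbb N^{d+1}$, put $\varpi_k=C_*^{|k|}k!$ in setting (N1) and $\varpi_k=C_*^{|k|}k!\,k_{d+1}!$ in setting (N2). We take $C_*$ so large that $\mathbb E_\theta W^{2k}\le2^{-|k|}\varpi_k$ for all $k$ and $\theta$. Define
$$\|P-P'\|_*^2=\sum_k\frac1{\varpi_k}\Big(\int w^k\,d(P-P')\Big)^2 .$$
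Let $\mathbb P_n$ be the empirical measure. The estimator $\hat\theta_n$ is the first element of a fixed dense sequence of parameters that satisfies
$$\|\mathbb P_n-P_{\hat\theta_n}\|_*\le\inf_\theta\|\mathbb P_n-P_\theta\|_*+1/n .\tag{2}$$
We denote by $\hat\beta_n$ and $\hat\Sigma_n$ its regression parameter and its covariance matrix. There is no bandwidth to choose. We do not address the computation of this estimator.

The remaining assumptions concern only the true function $f=f_\beta$, and the estimator does not use them. We write $w=(x,z)$, $\gamma(x)=(x,f(x))$ and $\mathbf n(x)=(-\nabla f(x),1)$.

**Assumption 2.** *No nonzero symmetric matrix $\tau$ satisfies $\mathbf n(x)^\top\tau\,\mathbf n(x)=0$ for all $x\in I$.*

For $d=1$, this says that $f$ is not affine. In general, it suffices that the Hessian of $f$ be nonsingular at one point.

**Assumption 3.** *There are polynomials $u_1,\dots,u_r$ on $\mathbb C^{d+1}$, with $r\ge0$ and $\operatorname{Re}u_k\circ\gamma>0$ on $I$, and an entire function $F$ on $\mathbb C^{d+1}\times\mathbb C^r$ with*
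$$|F(w,t)|\le\exp\{C(1+|w|^\rho+|t|^2)\}\quad\text{for some }0<\rho<2,$$
*such that $w\mapsto F(w,\log u_1(w),\dots,\log u_r(w))$ vanishes on $\gamma(I)$. The derivative of this function with respect to $z$, evaluated at $\gamma(x)$ and denoted by $A_0(x)$, is not identically zero.*

The logarithms are the principal ones. Put $t(x)=(\log u_k(\gamma(x)))_{k\le r}$. The other determinations give the functions
$$R_j(x)=F(\gamma(x),t(x)+2\pi ij),\qquad j\in\mathbb Z^r .$$

**Assumption 4.** *For some $C$ and all $j\ne0$, $\ \max_I|R_j|\ge\exp(-C|j|^C)$.*

**Theorem 2.1.** *Consider setting (N1), and fix $\beta$ such that Assumptions 1 to 4 hold. There exist $c,C>0$ such that, for all $n\ge2$ and uniformly in the other unknowns,*
$$\Big[\mathbb E_\theta\big(|\hat\beta_n-\beta|+|\hat\Sigma_n-\Sigma|\big)^2\Big]^{1/2}\le\frac C{\sqrt n}\exp\{(\log n)^{1-c}\}.$$
*If $r=0$, the exponential factor can be omitted.*

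When the logarithms involve only the covariate, the law of $\eta$ may be unknown as well.

**Assumption 5.** *The $u_k$ do not depend on $z$, and $F=zF_0(x,t)-F_1(x,t)$. With $A_j(x)=F_0(x,t(x)+2\pi ij)$, we have, for some $C$ and all $j\ne0$,*
$$\max_I|A_j\nabla R_j-R_j\nabla A_j|\ge\exp(-C|j|^C).$$

The $j$-th branch of $f$ is $f-R_j/A_j$. The assumption thus says that no other branch is extremely close to a vertical translate of $f$.

**Theorem 2.2.** *Under Assumptions 1 to 5, the conclusions of Theorem 2.1 hold in setting (N2).*

## 3. LOWER BOUNDS

We now take $d=1$ and $f_\alpha(x)=x^\alpha$ in setting (N1). Here $I$ and $B$ are nondegenerate compact intervals in $(0,\infty)$. We assume that $V\ge1$ and $\kappa\le\min(|I|,1/(2|I|))$. For $b_0>1$, let
$$\mathcal A=\{\alpha\in B:\ \operatorname{dist}(k\alpha,\mathbb Z)\ge c_0k^{-b_0}\text{ for all }k\ge1\}.$$
The measure of $B\setminus\mathcal A$ tends to zero with $c_0$. We fix $c_0>0$ such that $\mathcal A$ has positive measure. The minimax risks with known and unknown covariance are
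$$\mathcal R_n^0=\inf_{\hat T_n}\ \sup_{\alpha\in\mathcal A,\ G\in\mathcal G,\ \Sigma=\mathrm{Id}}\big[\mathbb E_\theta(\hat T_n-\alpha)^2\big]^{1/2},\qquad \mathcal R_n=\inf_{\hat T_n}\ \sup_{\alpha\in\mathcal A,\ G\in\mathcal G,\ |\Sigma|\le V}\big[\mathbb E_\theta(\hat T_n-\alpha)^2\big]^{1/2}.$$

**Theorem 3.1.** *There exist $c,C>0$ such that, for large $n$,*
$$\exp\Big\{c\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\Big\}\le\sqrt n\,\mathcal R_n^0\le\sqrt n\,\mathcal R_n\le\exp\big\{C(\log n)^{1/3}(\log\log n)^{7/3}\big\}.$$
*The estimator (2), computed over the whole of $B$, attains the upper bound.*

Hence the factor in Theorem 2.1 cannot be replaced by a power of $\log n$, uniformly on $\mathcal A$. The exponent $1/3$ is unaffected by knowledge of $\Sigma$. We add a complement showing that some exponents must be excluded, whatever the estimator.

**Proposition 3.2.** *Let $\Sigma=\mathrm{Id}$. For any sequence of estimators, consider the set of $\alpha\in B$ at which the maximal risk over $\mathcal G$ is $O(n^{-b})$ for some $b>0$. This set is of first Baire category.*

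## 4. EXAMPLES

Call $\alpha\in\mathbb R^p$ *weakly Diophantine* if $\operatorname{dist}(j\cdot\alpha,\mathbb Z)\ge\exp(-C|j|^C)$ for some $C$ and all $j\in\mathbb Z^p\setminus\{0\}$. Almost every vector has this property. For $p=1$, the exceptions are the rationals and some Liouville numbers, and they form a set of Hausdorff dimension zero.

Below, $B$ is any compact set satisfying Assumption 1. Multiplicative coefficients are nonzero, and the arguments of powers and logarithms are positive on $I$. We write $\lambda=e^{2\pi i\alpha}$.

**Example 4.1.** Let $f=F_1/F_0$ be a quotient of entire functions of order less than $2$ that satisfies Assumption 2. This covers nonlinear polynomials, rational functions, sums of exponentials or sinusoids, and logistic curves. Then $r=0$, and the rate is $n^{-1/2}$ in both settings. In setting (N1), the same holds for $x^{p/q}$ with $p/q\ne1$ a positive rational, using $F=z^q-x^p$.

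**Example 4.2.** The following models satisfy Assumptions 2 to 5 when $\alpha$ is weakly Diophantine, so both theorems apply.

- *Power and Box–Cox models:* $f=a+bx^\alpha$. Take $u=x$ and $F=z-a-be^{\alpha t}$. Then $A_j=1$ and $R_j=b(1-\lambda^j)x^\alpha$.
- *Hill model:* $f=a+by/(c+y)$, with $y=x^\alpha$ and $c>0$. Take $u=x$ and $F=(z-a)(c+e^{\alpha t})-be^{\alpha t}$. Then
$$R_j=\frac{(1-\lambda^j)bcy}{c+y},\qquad A_jR_j'-R_jA_j'=\frac{(1-\lambda^j)bcy'(c^2-\lambda^jy^2)}{(c+y)^2}.$$
- *Cobb–Douglas model:* $f=b\prod x_k^{\alpha_k}$. Take $u_k=x_k$ and $F=z-be^{\alpha\cdot t}$. Then $A_j=1$ and $R_j=(1-e^{2\pi ij\cdot\alpha})f$. The Hessian is nonsingular because $(1-\sum\alpha_k)\prod\alpha_k\ne0$.

**Example 4.3.** The following models use a logarithm of the response. They satisfy Assumptions 2 to 4 when their exponent $\alpha$, if there is one, is weakly Diophantine. Theorem 2.1 therefore applies.

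| Model | $f$ | $u$ | $F$ | $R_j$ |
|---|---|---|---|---|
| Gompertz | $a\exp(-be^{-cx})$ | $z/a$ | $t+be^{-cx}$ | $2\pi ij$ |
| Richards | $a(1+be^{-cx})^{1/\alpha}$ | $z/a$ | $e^{\alpha t}-1-be^{-cx}$ | $(\lambda^j-1)(1+be^{-cx})$ |
| Weibull | $a+b\exp(-cx^\alpha)$ | $((z-a)/b,\,x)$ | $t_1+ce^{\alpha t_2}$ | $2\pi ij_1+c(\lambda^{j_2}-1)x^\alpha$ |
| CES | $(\sum b_kx_k^{\alpha_2})^{1/\alpha_1}$ | $(z,x_1,\dots,x_d)$ | $e^{\alpha_1t_0}-\sum b_ke^{\alpha_2t_k}$ | $\sum b_kx_k^{\alpha_2}(e^{2\pi ij_0\alpha_1}-e^{2\pi ij_k\alpha_2})$ |

In the CES model, $b_k>0$ and $\alpha=(\alpha_1,\alpha_2)$. The Hessian is nonsingular because $\alpha_2\notin\{0,1,\alpha_1\}$.

## 5. PROOFS

The constants $c,C>0$ may change from line to line. We use two known facts.

*The Cartan–Remez inequality* (see [2]). Let $\Omega\subset\mathbb C^p$ be a bounded domain, and let $K_1\subset\Omega$ and $K_2\subset\Omega\cap\mathbb R^p$ be compact. There is a constant $C$ with the following property. Let $H\ge1$, and let $v$ be holomorphic with $\sup_\Omega|v|\le e^H$ and $\max_{K_1}|v|\ge e^{-H}$. Then, for $0<\epsilon\le1/2$,
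$$|v|\ge\epsilon^{CH}\quad\text{on }K_2,\text{ outside a set of Lebesgue measure at most }\epsilon.\tag{3}$$

*A form of the Hahn–Banach theorem.* A linear form bounded by a sum of two seminorms is a sum of two linear forms, each bounded by one of these seminorms.

For an entire function $T$ on $\mathbb C^{d+1}$, put $\|T\|_a=\sup_w|T(w)|e^{-a|w|^2}$. The small constant $a>0$ is fixed in Lemma 5.4.

**Definition 5.1.** Let $\ell>0$ and $S\ge2$. An entire function $\Psi$ is an *$(\ell,S)$-equation* if it satisfies (a) and (b) below, and also (c) in setting (N2).

(a) $\|\Psi\|_a\le e^S$, and $|\Psi\circ\gamma|+|\nabla(\Psi\circ\gamma)|\le e^{-3\ell}$ on $I$.

(b) $\max_I|\partial_z\Psi\circ\gamma|\ge e^{-S}$.

(c) $\Psi$ is a polynomial in $z$ of degree at most $m+1$, with $m\le S$. Put
$$Q_x(\zeta)=[\Psi(x,f(x)+\zeta)-\Psi(x,f(x))]/\zeta .$$
For $(x_1,x_2)\in I^2$ outside a set of measure at most $\kappa^{2d}/4$, each $\zeta^k$ with $0\le k\le4m$ can be written as $P_1Q_{x_1}^2+P_2Q_{x_2}^2$. The polynomials $P_1,P_2$ have degree at most $2m$ and coefficients bounded by $e^S$.

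### Proof of Theorems 2.1 and 2.2

For two parameters $\theta$ and $\theta'$, write
$$\Delta=|\beta-\beta'|+|\Sigma-\Sigma'|,\qquad\delta=\|P_\theta-P_{\theta'}\|_* .$$
The proof rests on two lemmas, which are established afterwards.

**Lemma 5.2.** *Under the assumptions of either theorem, there is $c>0$ such that an $(\ell,\ell^{1-2c})$-equation exists for every large $\ell$. If $r=0$, an $(\ell,S)$-equation exists with $S$ independent of $\ell$.*

**Lemma 5.3.** *Under Assumptions 1 and 2, suppose that $0<\Delta<1$ and that $f_\beta$ admits a $(\log(1/\Delta),S)$-equation. Then*
$$\Delta\le S^{CS}(\Delta^2+\delta).$$
*The constant $C$ depends on $\theta$ and $\theta'$ only through a lower bound for $\min_{|\tau|=1}\max_I|\mathbf n^\top\tau\mathbf n|$.*

We first check that $\delta=0$ implies $\Delta=0$. If all moments agree, then $P_\theta=P_{\theta'}$. As in [10], the growth of the Laplace transform identifies $\Sigma$. Indeed, in setting (N1),
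$$\log\mathbb E_\theta e^{v\cdot W}=v^\top\Sigma v/2+O(|v|),$$
and in setting (N2) the same holds for $Y$. In (N1), deconvolution then identifies the law of $\gamma(X)$. In (N2), the functions $\mathbb E_\theta e^{iv\cdot Y}$ and $\mathbb E_\theta Ze^{iv\cdot Y}$ identify $G$ and $f_\beta G$. In both cases $f_\beta=f_{\beta'}$ on a cube, so $\beta=\beta'$.

The parameter space is compact when distributions carry the weak topology, and $\delta$ is continuous. So for each $\Delta_0>0$, $\delta$ is bounded away from zero on $\{\Delta\ge\Delta_0\}$.

Now let $0<\Delta<\Delta_0$ with $\Delta_0$ small, and put $\ell=\log(1/\Delta)$. The two lemmas apply with $S^{CS}\le\exp(\ell^{1-c})\le1/(2\Delta)$. They give $\Delta\le2\delta\exp(\ell^{1-c})$. Distinguishing whether or not $\Delta\le1/n$, we get in all cases
$$\Delta\le1/n+C\delta\exp\{(\log n)^{1-c}\}.\tag{4}$$
When $r=0$, the exponential factor is absent.

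Take $\theta'=\hat\theta_n$. By (2), $\delta\le2\|\mathbb P_n-P_\theta\|_*+1/n$. By the choice of $C_*$, $\mathbb E_\theta\|\mathbb P_n-P_\theta\|_*^2\le2^{d+1}/n$. The theorems follow from (4). □

### Proof of Lemma 5.2

If $r=0$, take $\Psi=F$. In setting (N2), we then have $m=0$ and $Q_x=A_0(x)$, so (c) holds with $P_1=A_0(x_1)^{-2}$ and $P_2=0$.

Assume that $r\ge1$. Let $M$ be a large integer, and put
$$K=M^p,\qquad D=C_1KM,\qquad\mathcal J=\{j\in\mathbb Z^r:|j|_\infty\le M\},\qquad m=|\mathcal J|-1 .$$
The integers $p\ge r+3$ and $C_1$ are fixed below. Define
$$E(t)=\exp\Big(K\sum_kt_k^2\Big),\qquad\Pi(w,t)=\prod_{j\in\mathcal J}F(w,t+2\pi ij),$$
$$\Theta(w,t)=\sum_{\nu\in\mathbb Z^r}E(t+2\pi i\nu)\,\Pi(w,t+2\pi i\nu).$$

*Construction of $\Psi$.* When all $|\operatorname{Im}t_k|\le\pi$, we have $|E(t+2\pi i\nu)|\le\exp(K|\operatorname{Re}t|^2-\pi^2K|\nu|^2)$ and
$$|\Pi(w,t+2\pi i\nu)|\le\exp\{CM^r(M^2+|w|^\rho+|\operatorname{Re}t|^2+|\nu|^2)\}.\tag{5}$$
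So for large $M$, the function $\Theta$ is entire and $2\pi i\mathbb Z^r$-periodic in $t$. Write $\Theta=\sum_{k\in\mathbb Z^r}c_k(w)e^{k\cdot t}$. Integrating over a period on $\operatorname{Re}t=s$ gives, for every $s\in\mathbb R^r$,
$$|c_k(w)|\le\exp\{2K(1+|s|^2)+CM^r|w|^\rho-k\cdot s\}.\tag{6}$$
We set
$$\Psi(w)=\sum_{|k|_\infty\le D}c_k(w)\prod_{l=1}^ru_l(w)^{k_l+D}.$$
This function is entire. By (6) with $s=0$,
$$|\Psi(w)|\le\exp\{CD\log(2+|w|)+CM^r|w|^\rho\}.$$
Hence $\|\Psi\|_a\le\exp(CD\log D)$, provided that $p\ge2r/(2-\rho)$.

*Behavior near the graph.* Let $\mathcal W$ be a bounded complex neighborhood of $\gamma(I)$ on which all $\operatorname{Re}u_k\ge c$. In setting (N2), take for $\mathcal W$ the product of a neighborhood of $I$ and a large disc. Shrink $U$ so that $\gamma(U)$ is relatively compact in $\mathcal W$.

For $w\in\mathcal W$, let $t=\log u(w)$. This vector is bounded, and $|\operatorname{Im}t_k|<\pi/2$. Taking $s_l=M\operatorname{sign}(k_l)$ in (6) gives
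$$|c_k(w)e^{k\cdot t}|\le\exp(CKM^2-M|k|_1/2).$$
For $C_1$ large, the sum of these terms over $|k|_\infty>D$ is at most $e^{-KM^2}$. Moreover, $|E(t+2\pi i\nu)|\le|E(t)|e^{-2\pi^2K|\nu|^2}$. Together with (5), this gives on $\mathcal W$
$$\Psi(w)=\prod_lu_l(w)^D\Big[\sum_{\nu\in\mathcal J}E(t+2\pi i\nu)\Pi(w,t+2\pi i\nu)+O(e^{-KM^2})\Big]\tag{7}$$
and
$$\Psi(w)=\chi(w)\big[\Pi(w,t)+O(e^{-K})\big],\qquad\chi=E(t)\prod_lu_l^D,\qquad e^{-CD}\le|\chi|\le e^{CD}.\tag{8}$$

For $\nu\in\mathcal J$, the product $\Pi(w,t+2\pi i\nu)$ contains the factor $F(w,t)$, which vanishes on $\gamma(U)$. So (7) gives $|\Psi\circ\gamma|\le e^{-KM^2/2}$ on $U$. Choose the smallest $M$ with $KM^2\ge7\ell$. By Cauchy's estimates, (a) holds with
$$S=CD\log D\le CM^{p+1}\log M .$$
Since $\ell$ is of order $M^{p+2}$, we have $S\le\ell^{1-2c}$ for some $c>0$.

*Property (b).* In the rest of this proof, the constants in bounds of the form $\exp(\pm M^C)$ do not depend on $p$. Differentiating (8) gives, on $I$,
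$$\partial_z(\Psi/\chi)\circ\gamma=A_0\prod_{j\in\mathcal J\setminus\{0\}}R_j+O(e^{-K}).$$
Apply (3) to each of the $m+1$ factors, using Assumptions 3 and 4 and taking $\epsilon=cM^{-r}$. The product exceeds $\exp(-M^C)$ in modulus at some point of $I$. For $p$ large, it dominates the error term. Since $\Psi\circ\gamma$ is negligible, $|\partial_z\Psi\circ\gamma|\ge e^{-CD}$ at that point.

*Property (c).* Under Assumption 5, $\Psi$ has degree at most $m+1$ in $z$, and $\chi$ depends only on $x$. By (8) and Cauchy's estimates, we have, coefficient by coefficient,
$$\tilde Q_x(\zeta):=\frac{Q_x(\zeta)}{\chi(x)}=A_0(x)\prod_{j\in\mathcal J\setminus\{0\}}\big(A_j(x)\zeta+R_j(x)\big)+O(e^{-K}).$$
These coefficients are bounded by $\exp(M^C)$. The resultant of $\tilde Q_{x_1}$ and $\tilde Q_{x_2}$, with formal degrees $m$, is therefore
$$\pm\big(A_0(x_1)A_0(x_2)\big)^m\prod_{j,k\ne0}D_{jk}+O(e^{M^C-K}),\qquad D_{jk}=A_j(x_1)R_k(x_2)-R_j(x_1)A_k(x_2).$$
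We have the identity
$$R_k(x_2)\nabla_{x_2}D_{jk}-D_{jk}\nabla R_k(x_2)=R_j(x_1)\,(A_k\nabla R_k-R_k\nabla A_k)(x_2).$$
With Assumptions 4 and 5 and Cauchy's estimates, it shows that $\max|D_{jk}|\ge\exp(-M^C)$ on a fixed compact neighborhood of $I^2$ in $U^2$.

Apply (3) to each factor, with $\epsilon=cM^{-2r}$. For $p$ large, the resultant exceeds $\exp(-M^C)$ in modulus outside a set of measure at most $\kappa^{2d}/4$.

The map $(P_1,P_2)\mapsto P_1\tilde Q_{x_1}^2+P_2\tilde Q_{x_2}^2$ sends pairs of polynomials of degree less than $2m$ to polynomials of degree less than $4m$. Up to sign, its determinant is the fourth power of the resultant. Cramer's rule thus represents each $\zeta^k$ with $k<4m$, with coefficients bounded by $\exp(M^C)$. Multiplication by $\zeta$ gives the case $k=4m$. Dividing $P_i$ by $\chi(x_i)^2$ proves (c). □

### Proof of Lemma 5.3

Let $\mu$ and $\mu'$ be the laws of $(X,f_\beta(X))$ under $\theta$ and of $(X,f_{\beta'}(X))$ under $\theta'$. Let $\tau=\Sigma-\Sigma'$, completed in setting (N2) by a zero last row and column.

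In setting (N2), put $N=4m+2$ and define numbers $b_j$ by the expansion near $v=0$
$$\mathbb E_\theta e^{v\eta}\big/\mathbb E_{\theta'}e^{v\eta}=1+\sum_{j\ge2}b_jv^j/j! .$$
In setting (N1), put $m=0$, $N=2$ and $b_j=0$. Define
$$\mathcal D=\frac12\sum_{k,l}\tau_{kl}\partial_k\partial_l+\sum_{j=2}^N\frac{b_j}{j!}\partial_z^j,\qquad s=|\tau|+\max_{2\le j\le N}|b_j| .$$

**Lemma 5.4.** *Let $a$ be small enough. Let $T$ be entire and, in setting (N2), a polynomial of degree at most $N$ in $z$. Then $s\le N^{CN}$ and*
$$\Big|\int T\,d\mu'-\int(T+\mathcal DT)\,d\mu\Big|\le N^{CN}\|T\|_{3a}\,(\delta+|\tau|s).$$

*Proof.* For a real symmetric matrix $\tau$, put $H_\tau T(w)=\mathbb E\,T(w+\tau^{1/2}\xi)$. Here $\xi$ is standard Gaussian and $\tau^{1/2}$ is a complex square root obtained by diagonalization. On polynomials, $H_\tau=\exp(\frac12\sum\tau_{kl}\partial_k\partial_l)$, so $H_\tau H_{\tau'}=H_{\tau+\tau'}$. For small $a$ and matrices of norm at most $V$, this identity extends to $T$ through its Taylor series.

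In setting (N1), let $\psi=H_{-\Sigma'}T$. In setting (N2), let $\psi=H_{-\Sigma'}g(\partial_z)T$, where $g(v)=1/\mathbb E_{\theta'}e^{v\eta}$. The Laplace transforms of $\eta$ stay within $1/2$ of $1$ on a fixed disc. So the $j$-th Taylor coefficient of $g$ and the number $b_j/j!$ are both $O(C^j)$. In both settings, $\|\psi\|_{6a}\le N^{CN}\|T\|_{3a}$ and
$$\mathbb E_{\theta'}\psi(W)=\int T\,d\mu',\qquad\mathbb E_\theta\psi(W)=\int H_\tau\Big(T+\sum_{j=2}^N\frac{b_j}{j!}\partial_z^jT\Big)d\mu .$$

By Cauchy's estimates, the coefficient of $w^k$ in $\psi$ is at most $\|\psi\|_{6a}(12ea)^{|k|/2}/\sqrt{k!}$ in modulus. In setting (N2), it vanishes when $k_{d+1}>N$. The $k$-th moments of $P_\theta$ and $P_{\theta'}$ differ by at most $\delta\sqrt{\varpi_k}$. If $12eaC_*<1$, the two expectations therefore differ by at most $N^{CN}\|T\|_{3a}\delta$.

Finally, Taylor's formula gives, on bounded sets,
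$$H_\tau T=T+\tfrac12\textstyle\sum\tau_{kl}\partial_k\partial_lT+O(|\tau|^2\|T\|_{3a}),\qquad H_\tau\partial_z^jT=\partial_z^jT+O(j!\,|\tau|\,\|T\|_{3a}).$$
This proves the lemma. □

**Lemma 5.5.** *Let $G\in\mathcal G$, let $J$ be an associated subcube, and let $v$ be bounded and holomorphic on $U$. Then, for $D\ge1$,*
$$\sup_J|v|\le Ce^{-cD}\sup_U|v|+Ce^{2D}\sup_h\Big|\int hv\,dG\Big|,$$
*where $h$ ranges over the polynomials of degree at most $D$ in each variable with $\sup_I|h|\le1$.*

*Proof.* Assume that $\sup_U|v|=1$, and call $\epsilon$ the last supremum. Truncating the Chebyshev expansion of $v$ gives a polynomial $P$ of the stated degree with $|v-P|\le Ce^{-cD}$ on $I$. Taking $h$ proportional to $\bar P$ gives $\int|P|^2dG\le C(\epsilon+e^{-cD})$. The Legendre expansion on $J$ gives $\sup_J|P|^2\le CD^{2d}\int_J|P|^2dx$. We conclude using $\sqrt\epsilon\le e^{-D}+e^D\epsilon$. □

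We return to Lemma 5.3. Let $h$ range over the polynomials of Lemma 5.5 with $D=\lceil C_2S\rceil$, where $C_2$ is a large constant. We write $O^*(y)$ for a quantity bounded by $S^{CS}y$, where $C$ may depend on $C_2$. In factors written $e^{CS}$, the constant does not depend on $C_2$. The coefficients of $h$ are bounded by $C^D$, so $\|hz^i\|_a=O^*(1)$ for $0\le i\le2m$.

*Step 1: the noise.* Apply Lemma 5.4 to $T=h\Psi^2z^i$, with $0\le i\le2m$. We have $|\Psi|\le\Delta^3$ on the support of $\mu$ and $|\Psi|\le e^{CS}\Delta$ on the support of $\mu'$. Every term of $\mathcal DT$ in which $h$ is differentiated retains a factor $\Psi$. Hence the functions $v_i=\mathcal D(\Psi^2z^i)\circ\gamma$ satisfy
$$\int hv_i\,dG=O^*(\Delta^2+\Delta s+\delta),\qquad\sup_U|v_i|\le e^{CS}s .$$
By Lemma 5.5,
$$\sup_J|v_i|\le\epsilon,\qquad\text{where }\epsilon=e^{CS-cC_2S}s+O^*(\Delta^2+\Delta s+\delta).\tag{9}$$
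Below, terms $O^*(\Delta^3)$ are absorbed into $\epsilon$. Put $q=\mathbf n^\top\tau\mathbf n$. By (a), $\nabla\Psi=(\partial_z\Psi)\,\mathbf n+O(\Delta^3)$ on $\gamma(I)$. We claim that
$$s\le e^{CS}\epsilon.\tag{10}$$

In setting (N1), $v_0=(\partial_z\Psi\circ\gamma)^2q+O^*(\Delta^3)$. By (b), Assumption 2 and (3), there is a point of $J$ where $|\partial_z\Psi\circ\gamma|\ge e^{-CS}$ and $|q|\ge c|\tau|$. This proves (10).

In setting (N2), define $\Lambda(P)=\sum_kb_{k+2}P_k$ for $P=\sum_{k\le4m}P_k\zeta^k$, and put $\Lambda_x(P)=\Lambda(P)+q(x)P(0)$. Since $\Psi(x,f(x)+\zeta)=\zeta Q_x(\zeta)+\Psi(\gamma(x))$,
$$v_i(x)=\Lambda_x\big(Q_x^2\,(f(x)+\zeta)^i\big)+O^*(\Delta^3).$$
Let $P$ have degree at most $2m$ and coefficients bounded by $e^{CS}$. Expanding $P$ in powers of $f(x)+\zeta$ and using (9), we get
$$|\Lambda_x(Q_x^2P)|\le e^{CS}\epsilon\qquad(x\in J).\tag{11}$$

Assumption 2, applied to $\tau$ with its last diagonal entry modified, gives $\max_{I^2}|q(x_1)-q(x_2)|\ge c|\tau|$. By (3) and (b), we can choose $(x_1,x_2)\in J^2$ outside the exceptional set of (c) such that
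$$|q(x_1)-q(x_2)|\ge c|\tau|,\qquad|Q_{x_1}(0)|\ge e^{-CS},\qquad|Q_{x_2}(0)|\ge e^{-CS}.$$
Use (11) at $x_1$ with $P=Q_{x_2}^2$, and at $x_2$ with $P=Q_{x_1}^2$. The terms in $\Lambda$ cancel in the difference, which gives $|\tau|\le e^{CS}\epsilon$. So (11) also holds with $\Lambda$ in place of $\Lambda_x$. By (c), $|b_{k+2}|=|\Lambda(\zeta^k)|\le e^{CS}\epsilon$ for $k\le4m$. This proves (10).

For $C_2$ large, (9) and (10) give $s\le s/2+O^*(\Delta^2+\Delta s+\delta)$. We may assume that the term $O^*(\Delta s)$ is at most $s/4$, since otherwise $\Delta\ge S^{-CS}$ and the lemma is trivial. Thus
$$s=O^*(\Delta^2+\delta).\tag{12}$$

*Step 2: the regression parameter.* Let $v(x)=\Psi(x,f_{\beta'}(x))-\Psi(x,f(x))$, so that $\sup_U|v|\le e^{CS}\Delta$. Lemma 5.4 with $T=h\Psi$, together with (12), gives $\int hv\,dG'=O^*(\Delta^2+\delta)$. On a subcube $J'$ associated with $G'$, Lemma 5.5 then gives
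$$\sup_{J'}|v|\le e^{CS-cC_2S}\Delta+O^*(\Delta^2+\delta).$$
On the other hand, $v=(\partial_z\Psi\circ\gamma)(f_{\beta'}-f)+O^*(\Delta^2)$. By (b), Assumption 1 and (3), the first term is at least $e^{-CS}|\beta-\beta'|$ in modulus at some point of $J'$. For $C_2$ large, we obtain
$$|\beta-\beta'|\le\Delta/2+O^*(\Delta^2+\delta).$$
Adding (12) proves the lemma. □

### Proof of Theorem 3.1

All constants in this proof are uniform in $\alpha\in\mathcal A$.

**Upper bound.** It suffices to construct, for every large $\ell$, an $(\ell,S)$-equation with $S=C\ell^{1/3}(\log\ell)^{4/3}$. Indeed, $\mathcal A$ stays away from $1$, so Lemma 5.3 holds uniformly, and the argument leading to (4) gives the stated rate.

Fix $x_0\in I$, and put
$$\varrho=1+\max_I|\log(x/x_0)|,\qquad L=4\ell,\qquad R=\log L,$$
$$M=\lceil14(LR)^{1/3}\rceil,\qquad C_3=400\max(1,\max B).$$
For a complex measure $\nu$ on the disc $|\zeta|\le\varrho$, write $\hat\nu(s)=\int e^{s\zeta}d\nu(\zeta)$.

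**Lemma 5.6.** *Let $L$ be large, let $\nu$ have total variation at most $e^{2L}$, and let $\epsilon\ge e^{-L}$. Suppose that $|\hat\nu(s)|\le\epsilon e^{Rs}$ at all points $s=j+k\alpha\le L$ with integers $j\ge0$ and $0\le k<M$. Then*
$$|\hat\nu(s)|\le M^{CM}\epsilon\,e^{Rs}\qquad\text{for all }s\in[C_3M,2C_3M].$$

*Proof.* Consider the even function
$$g(y)=\hat\nu(y^2)e^{-Ry^2}=\int e^{-(R-\zeta)y^2}d\nu(\zeta).$$
Since $\operatorname{Re}\frac1{R-\zeta}\ge\frac1{2R}$, its Fourier transform is bounded by $CR^{-1/2}e^{2L-\xi^2/(8R)}$. Cutting this transform at $\omega=6\sqrt{LR}$ gives a bounded even function $g_1$ of exponential type $\omega$, with $|g-g_1|\le\epsilon$ on $\mathbb R$. So $|g_1|\le2\epsilon$ at the square roots of the given points. The same bound holds for $y^2\ge L-1$, since there $|g(y)|\le e^{2L-(R-\varrho)(L-1)}\le\epsilon$.

Let $y_0=\sqrt s$ and $A=\lceil\omega y_0\rceil$. Define
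$$h(y)=g_1(y)\sin^A\!\Big(\frac{\pi y}{2y_0}\Big),\qquad H=\sup_{\mathbb R}|h| .$$
The type of $h$ is at most $3\omega$, so Bernstein's inequality gives $|h^{(i)}|\le(3\omega)^iH$. We bound $|h(y)|$ for $y\ge0$ in three regions.

- If $y\le y_0/20$, the zero of order $A$ at the origin gives $|h(y)|\le H(3\omega y)^A/A!\le H(3e/20)^A\le H/2$.
- If $y^2\ge L-1$, then $|h(y)|\le2\epsilon$.
- Otherwise, $\max(1,\alpha)M\le y^2\le L-1$. The interval $[y^2,y^2+1)$ contains one of the given points for each $k<M$. Their square roots lie within $1/(2\sqrt M)$ of $y$. They are $M^{-C}$-separated, because $\alpha\in\mathcal A$ and $L\le M^3$. Lagrange interpolation at these $M$ nodes gives
$$|h(y)|\le M^{CM}\epsilon+\frac H{M!}\Big(\frac{3\omega}{2\sqrt M}\Big)^M\le M^{CM}\epsilon+\frac H2 .$$

Hence $H\le2M^{CM}\epsilon$. Since $h(y_0)=g_1(y_0)$, the lemma follows. □

Let $S_0=C_4MR$, with $C_4$ large. We claim that there are coefficients $c_{jk}$, for $0\le j\le L+1$ and $0\le k\le M$, such that
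$$\sum kc_{jk}=1,\qquad e^{-S_0}\sum|c_{jk}|e^{R(j+k\alpha)}+e^L\sup_{|\zeta|\le\varrho}\Big|\sum c_{jk}e^{(j+k\alpha)\zeta}\Big|<1.\tag{13}$$
Otherwise, the form $\sum kc_{jk}$ is bounded by the sum of the two seminorms in (13). The Hahn–Banach theorem then gives a measure $\nu$ of total variation at most $e^L$ such that, for all these indices,
$$|\hat\nu(j+k\alpha)-k|\le e^{-S_0+R(j+k\alpha)} .$$
Consider the two transforms
$$\hat\nu_1(s)=\hat\nu(s+1)-\hat\nu(s),\qquad\hat\nu_2(s)=\hat\nu(s+\alpha)-\hat\nu(s)-1 .$$
Both satisfy the hypotheses of Lemma 5.6 with $\epsilon=2e^{-S_0+R(1+\alpha)}$. For $C_4$ large, they are therefore uniformly $o(1)$ on $[C_3M,2C_3M]$. This contradicts the identity
$$\int_s^{s+\alpha}\hat\nu_1-\int_s^{s+1}\hat\nu_2=1,$$
and the claim is proved.

Now take $\Psi(x,z)=\sum c_{jk}(x/x_0)^j(z/x_0^\alpha)^k$. By (13), $\partial_z\Psi(\gamma(x_0))=x_0^{-\alpha}$, and $|\Psi\circ\gamma|\le e^{-4\ell}$ on a fixed complex neighborhood of $I$. The monomial of index $(j,k)$ has norm $\|\cdot\|_a$ at most $(Cj)^{j/2}(Ck)^{k/2}\le e^{Rj}M^{CM}$. Hence $\|\Psi\|_a\le e^{CMR}$, and $\Psi$ is the required equation.

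**Lower bound.** Let $\Sigma=\mathrm{Id}$, let $G_0$ be uniform on $I$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. The density of $W$ is $p(w)=\int\varphi(w-\gamma(x))\,dG_0(x)$. It satisfies
$$p(w)\ge c\exp(-|w|^2/2-C|w|).\tag{14}$$
Let $\dot p$ be its derivative with respect to $\alpha$. For real $\psi\in L^2(p)$, put $\Psi=\psi*\varphi$. By (14) and the Cauchy–Schwarz inequality, $\Psi$ is entire, and it is bounded by $C\|\psi\|_{L^2(p)}$ on each fixed ball. Moreover,
$$\int\psi\dot p=\int\partial_z\Psi(\gamma(x))\,x^\alpha\log x\,dG_0(x).$$

Let $M=\lfloor c_1(\log n/\log\log n)^{1/3}\rfloor$, with $c_1$ small. We claim that
$$\Big|\int\psi\dot p\Big|\le C2^{-M}\|\psi\|_{L^2(p)}+Cn^{1/4}\|\Psi\circ\gamma\|_{L^1(G_0)}.\tag{15}$$
To prove this, we may assume that $\|\psi\|_{L^2(p)}=1$ and $\|\Psi\circ\gamma\|_{L^1(G_0)}\le n^{-1/4}$.

The function $v(t)=\Psi(e^t,e^{\alpha t})$ is bounded by $C$ on the half-plane $\operatorname{Re}t<1+\max\log I$. Its derivative is bounded on $\log I$, so $|v|\le Cn^{-1/8}$ on this segment. Outside a fixed neighborhood of the segment, its harmonic measure dominates a multiple of the Green function of the half-plane with pole on the segment, by the maximum principle. This harmonic measure is therefore at least $c/j^2$ at $\log x+2\pi ij$. The two-constants theorem gives
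$$|\Psi(x,x^\alpha e^{2\pi ij\alpha})|\le C\exp(-c\log n/M^2),\qquad x\in I,\ 1\le j\le M .$$

The points $x^\alpha e^{2\pi ij\alpha}$, for $1\le j\le M$, are $cM^{-b_0}$-separated. Interpolate $\Psi(x,\cdot)$ at these points, and use Hermite's remainder formula on the circle $|z|=10x^\alpha$. For $|z|\le2x^\alpha$, we get
$$|\Psi(x,z)|\le M^{CM}\exp(-c\log n/M^2)+C3^{-M}\le C2^{-M}.$$
Cauchy's estimate for $\partial_z\Psi$ now proves (15).

By the Hahn–Banach theorem, (15) yields a decomposition
$$\dot p=gp+\int\varphi(\cdot-\gamma(x))\,k(x)\,dG_0(x),\qquad\|g\|_{L^2(p)}\le C2^{-M},\quad\|k\|_\infty\le Cn^{1/4}.$$
Integration gives $\int k\,dG_0=-\int gp$. Moving this constant from $k$ to $g$, we may assume that $\int k\,dG_0=0$.

Let $h=2^Mn^{-1/2}$. By Steinhaus' theorem, $\mathcal A-\mathcal A$ contains a neighborhood of zero. So for large $n$, we can choose $\alpha$ such that $\alpha$ and $\alpha+h$ both lie in $\mathcal A$. The design $(1-hk)G_0$ belongs to $\mathcal G$. With this design and the exponent $\alpha+h$, the density of $W$ is
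$$p_h=p+hgp+O\big(h^2n^{1/4}e^{-|w|^2/2+C|w|}\big).$$
By (14),
$$\int(p_h-p)^2/p\le Ch^24^{-M}+Ch^4n^{1/2}\le C/n .$$
The $\chi^2$ divergence between the two sample laws is thus bounded. Le Cam's two-point inequality gives $\mathcal R_n^0\ge ch$. □

### Proof of Proposition 3.2

Fix a rational $p/q$ in the interior of $B$ and an integer $M\ge2$. Constants may depend on these choices. Let $D=\lceil4\log n/\log\log n\rceil$.

Let $P(s,y)$ be a real polynomial of degree at most $(p+q)D$ in $s$ and less than $M$ in $y$, whose largest coefficient has modulus one. The function $v(t)=P(e^{t/q},t)$ is bounded by $e^{CD}$ on any fixed disc. We have
$$v(t+2\pi iqj)=P(e^{t/q},t+2\pi iqj).$$
Lagrange interpolation over $0\le j<M$, followed by Cauchy's formula on $|s|=1$, shows that $\max|v|\ge c$ on the segment $i[0,2\pi qM]$. By (3), $\|v\circ\log\|_{L^1(G_0)}\ge e^{-CD}$.

Take $\epsilon=e^{-C_5D}$ with $C_5$ large. By the Hahn–Banach theorem, there is a function $k$ with $\|k\|_\infty\le1/2$ such that $G'=(1+k)G_0$ satisfies
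$$\int P(x^{1/q},\log x)\,dG'=\int P(x^{1/q},(1+\epsilon)\log x)\,dG_0$$
for all $P$ of the above degrees. The choice $P=1$ shows that $G'$ is a probability measure, so $G'\in\mathcal G$.

Let $h=n^{-3/M}$. We compare the exponent $p/q+h$ and design $G'$ with the exponent $p/q+(1+\epsilon)h$ and design $G_0$. Denote by $d_{jl}$ the difference between the corresponding values of $\mathbb E\,X^jf(X)^l$. Choosing
$$P=s^{qj+pl}\sum_{i<M}(lhy)^i/i!$$
gives $|d_{jl}|\le C^D(CDh)^M=n^{-3+o(1)}$ for $j,l\le D$. As in [17], the Hermite expansion bounds the squared $L^1$ distance between the two densities of $W$ by
$$\sum_{j,l}\frac{d_{jl}^2}{j!\,l!}\le n^{-6+o(1)}+\frac{C^D}{D!}=n^{-4+o(1)}.$$
The two samples are asymptotically indistinguishable, and the exponents differ by $\epsilon h=n^{-3/M-o(1)}$. Since $M$ and $p/q$ are arbitrary, no estimator has a polynomial rate uniformly on a subinterval of $B$.

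For a given sequence of estimators, let $E_i$ be the set of $\alpha$ whose maximal risk is at most $i\,n^{-1/i}$ for all $n\ge i$. Each $E_i$ is closed by Fatou's lemma, and it has empty interior by the preceding argument. The set in the proposition is $\bigcup_iE_i$. □
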